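\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[square]{natbib}
\usepackage[vlined,ruled,linesnumbered,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CH}{C_{\cH}}
\newcommand{\CF}{C_{\cF}}
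\newcommand{\one}{\mathbf{1}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Optimal Reduction from Lifelong Representation Learning\\ to Multi-Task Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifelong learner meets $T$ related tasks one at a time and must solve each before seeing the next. Can it exploit a shared representation as well as an offline multi-task learner, using the same optimization routine? The existing general guarantee multiplies the cost of learning the representation by the square of the task-eluder dimension, which can be exponential in the capacities of the function classes. We remove this factor. Our algorithm runs multi-task empirical risk minimization (ERM) on a replay buffer that is initially filled with \emph{randomly labeled tasks}. When the tasks share an input distribution, it solves every task to accuracy $\epsilon$ with $O((\CH+T\CF)/\epsilon^2)$ samples and at most $2T$ ERM calls, where $\CH$ and $\CF$ are the log-capacities of the representations and the prediction layers. This is Baxter's offline bound, and it requires neither task diversity nor a well-specified model.

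We then determine, up to constants, the minimax sample complexity of lifelong classification when the representation class is accessed through ERM. With noise, it is the offline rate. Without noise, it is $\Theta(\min\{T\CH/\epsilon,\,(\CH+T\CF)/\epsilon^2\})$, although offline ERM attains $\tilde O((\CH+T\CF)/\epsilon)$. For ERM-based learners, the worst-case price of sequential arrival is therefore exactly the loss of fast rates.
\end{abstract}

\section{Introduction}

The benefit of a shared representation is well understood when all tasks are available together. Suppose that task $t$ is solved by $f_t\circ h$, with a common representation $h\in\cH$ and a task-specific prediction layer, or \emph{head}, $f_t\in\cF$. Multi-task ERM then reaches average excess risk $\epsilon$ from about $(\CH+T\CF)/\epsilon^2$ samples \citep{baxter2000}. The representation is paid for once.

In lifelong learning \citep{thrun1995,balcan2015,cao2022}, the tasks arrive in an arbitrary order, and each must be solved before the next is revealed. Early tasks may say little about the features that later tasks need, so the learner risks paying for the representation again and again. \citet{wang2025} gave a guarantee for general classes by using multi-task ERM as a subroutine. Their algorithm takes $\tilde O((\Xi^2\CH+\Xi^3\CF+T\CF)/\epsilon^2)$ samples, where $\Xi$ is their task-eluder dimension. They bound $\Xi$ for linear representations under well-conditioned inputs, but in general it can be exponential in $\CH+\CF$ (Section~\ref{sec:benchmarks}). This leaves open whether lifelong learning needs a complexity measure of its own, or whether any class on which we can run multi-task ERM can be learned sequentially at the offline price.

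We answer this question with matching upper and lower bounds (Table~\ref{tab:rates}).
\begin{enumerate}[leftmargin=*]
\item We give a reduction to multi-task ERM with constant-factor overhead (Section~\ref{sec:algorithm} and Theorem~\ref{thm:main}). If $m$ samples per task make the offline Rademacher bound small, then $5Tm$ samples suffice to solve \emph{every} task sequentially. No sequential complexity measure appears. The algorithm is proper and tolerates misspecification. Under Baxter's capacity bounds, its memory is of the order of the sample needed to learn one task from scratch.

\item We prove that no ERM-based learner does better in the worst case (Theorem~\ref{thm:minimax}). The main difficulty is the noiseless case, where the offline rate improves to $1/\epsilon$. We show that the best ERM-based lifelong strategy is then either to run our algorithm or to give up transfer altogether. The lower bound holds for a known uniform input distribution on a small domain, and it permits arbitrary synthetic queries and improper predictors.

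\item We show that the unusual features of the algorithm are necessary (Proposition~\ref{prop:necessary}). In particular, a learner that runs ERM only on observed data can gain nothing from transfer on instances where ours pays for the representation once.
\end{enumerate}
As an application, ReLU networks with $W$ parameters, depth $L$ and $k$ features, followed by halfspace heads, can be learned sequentially from $\tilde O((WL+kT)/\epsilon^2)$ samples under any common input distribution (Section~\ref{sec:examples}).

\begin{table}[t]
\centering
\caption{Total sample complexity of binary classification with an ERM oracle. The first two rows omit logarithmic factors. The last row is tight up to constants in the range of Theorem~\ref{thm:minimax}.}
\label{tab:rates}
\small
\begin{tabular}{lcc}
\toprule
& Noisy & Noiseless\\
\midrule
Offline multi-task & $(\CH+T\CF)/\epsilon^2$ & $(\CH+T\CF)/\epsilon$\\
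Lifelong \citep{wang2025} & $(\Xi^2\CH+\Xi^3\CF+T\CF)/\epsilon^2$ & as in the noisy case\\
Lifelong (this paper) & $(\CH+T\CF)/\epsilon^2$ & $\min\{T\CH/\epsilon,\ (\CH+T\CF)/\epsilon^2\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Notation.} Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\one$ is the all-ones vector. The symbols $O,\Omega,\Theta,\lesssim$ hide universal constants, and $\tilde O$ also hides logarithms. Variables named $\sigma$ are independent uniform signs.

\subsection{Problem formulation}

Let $\cH$ be a class of maps $\cX\to\cZ$, let $\cF$ be a class of maps $\cZ\to\hat\cY$, and let $\ell:\hat\cY\times\cY\to[0,1]$ be a loss. The risk of a predictor $g$ under $P$ is $\cL_P(g)=\E_{(x,y)\sim P}\,\ell(g(x),y)$. The tasks are distributions $P_1,\dots,P_T$ on $\cX\times\cY$, fixed in advance by an adversary, with a common unknown marginal $P_X$. We make the usual assumptions that suprema are measurable and that ERM minima are attained.

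\begin{assumption}[Attainable targets]\label{as:targets}
The learner is given numbers $\kappa_1,\dots,\kappa_T$. There are $h^*\in\cH$ and $f_1^*,\dots,f_T^*\in\cF$ with $\cL_{P_t}(f_t^*\circ h^*)\le\kappa_t$ for all $t$.
\end{assumption}

\paragraph{Lifelong learning.} During task $t$, the learner draws as many independent examples from $P_t$ as it wishes and then commits to a predictor $\hat g_t$. It cannot sample $P_t$ at any other time. Given $\epsilon,\delta\in(0,1)$, it must ensure that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\cL_{P_t}(\hat g_t)\le\kappa_t+\epsilon\qquad\text{for all }t\in[T].
\end{equation}
Every example counts toward the sample complexity, even if its label is ignored.

\begin{assumption}[Extreme labels]\label{as:loss}
There are known labels $y^1,\dots,y^q\in\cY$ such that
\[
|\ell(u,y)-\ell(u',y)|\le\max_{a\in[q]}|\ell(u,y^a)-\ell(u',y^a)|\qquad\text{for all }u,u'\in\hat\cY,\ y\in\cY.
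\]
\end{assumption}
This holds with $q=1$ for the binary $0$-$1$ loss and with $q=|\cY|$ for any loss on a finite label set. It holds with $q=2$ if $\cY$ is a compact interval and $\ell(u,y)-\ell(u',y)$ is monotone in $y$. The last case includes every loss $\phi(u-y)$ with $\phi$ convex, as well as exponential-family log-losses with bounded responses.

\begin{remark}[Comparison with prior work]
The protocol, the common marginal and the known $\kappa_t$ are those of \citet{wang2025}. They also require $f_t^*\circ h^*$ to be Bayes optimal with risk $\kappa_t$, which we call the \emph{well-specified} case. Our upper bounds do not need this. Assumption~\ref{as:loss} is not in their paper, but it holds with $q\le2$ in all of their worked examples.
\end{remark}

\subsection{Background: weighted multi-task ERM}

A \emph{data set} $S$ is a finite list of triples $(w,x,y)\in\R\times\cX\times\cY$. Its total loss is $S(g)=\sum_{(w,x,y)\in S}w\,\ell(g(x),y)$. An ordinary sample has all weights equal to one. The multi-task ERM oracle returns
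\[
\ERM(S_1,\dots,S_n)\in\operatorname*{argmin}_{h\in\cH,\ f_1,\dots,f_n\in\cF}\ \sum_{j=1}^nS_j(f_j\circ h).
\]
Our algorithm uses only the weights $1$ and $\pm2$. In binary classification, negating a weight amounts to flipping the label, so the oracle simply minimizes the number of training errors. For other losses we use signed weights, as is common in oracle-efficient online learning \citep{block2022}. Proposition~\ref{prop:necessary} shows that they cannot be avoided for the squared loss.

\section{Algorithm and complexity measure}\label{sec:algorithm}

\subsection{Algorithm}

\begin{definition}[Phantom task]
A phantom task of size $m$ is a random data set $R$ with
\[
R(g)=2\sum_{s=1}^m\sum_{a=1}^q\sigma_{sa}\,\ell(g(x_s),y^a),\qquad x_1,\dots,x_m\sim P_X\text{ independently}.
\]
\end{definition}
In binary classification, this is a sample of $m$ randomly labeled inputs, each counted twice.

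\begin{algorithm}[t]
\caption{Lifelong learning with a buffer of phantom tasks}\label{alg:main}
\KwIn{number of slots $n\le T$, sample size $m$, accuracy $\epsilon$, targets $(\kappa_t)_t$}
Draw $nm$ examples from task $1$ and use their inputs to build phantom tasks $R_1,\dots,R_n$\;
Set $j\gets1$\;
\For{$t=1,\dots,T$}{
\While{task $t$ has no output}{
Draw a fresh sample $S_j\sim P_t^m$, overwriting slot $j$\;
$(\hat h,\hat f_1,\dots,\hat f_n)\gets\ERM(S_1,\dots,S_j,R_{j+1},\dots,R_n)$\;
Draw a fresh validation sample $S'\sim P_t^m$\;
\lIf{$S'(\hat f_j\circ\hat h)/m\le\kappa_t+3\epsilon/4$}{output $\hat f_j\circ\hat h$}
\lElse{set $j\gets j+1$, and abort if $j>n$}
}}
\end{algorithm}

\paragraph{High-level overview.} Algorithm~\ref{alg:main} keeps a buffer with $n$ slots, which initially hold phantom tasks. To attempt a task, it writes a small sample into the current slot, runs ERM on the whole buffer, and validates the result. After a failure, the sample stays in the buffer permanently and the next slot is used. Each slot has its own head, even when two slots come from the same task. Keeping only the failures follows \citet{wang2025}. Standing in for the future with random labels is the \emph{random playout} idea of online learning \citep{kakade2005,cesa2011,rakhlin2012}.

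\subsection{The multi-task Rademacher complexity}

The only complexity measure we need is the offline one:
\[
\Rad_{n,m}=\frac1{nm}\,\E\sup_{h,f_1,\dots,f_n}\ \sum_{j=1}^n\sum_{s=1}^m\sum_{a=1}^q\sigma_{jsa}\,\ell\big(f_j(h(x_{js})),y^a\big),
\]
where the $x_{js}$ are independent draws from $P_X$. Standard symmetrization and contraction bound the expected average excess risk of offline ERM, on $n$ tasks with $m$ samples each, by $2\Rad_{n,m}$. Averages of this kind underlie the multi-task bounds of \citet{maurer2016benefit} and \citet{tripuraneni2020}.

\subsection{A closer look at Algorithm~\ref{alg:main}}

The next theorem says that replacing the future tasks by phantoms preserves this offline bound.

\begin{theorem}\label{thm:playout}
Suppose Assumption~\ref{as:loss} holds. Fix distributions $P'_1,\dots,P'_n$ with marginal $P_X$. Draw samples $S_j\sim(P'_j)^m$ and phantom tasks $R_j$, all independently. Let $\hat g_j=\hat f_j\circ\hat h$ be the predictor for slot $j$ in any solution of $\ERM(S_1,\dots,S_j,R_{j+1},\dots,R_n)$. For any fixed $h,f_1,\dots,f_n$, with probability at least $1-\delta$, all choices of these solutions satisfy
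\[
\frac1n\sum_{j=1}^n\cL_{P'_j}(\hat g_j)\le\frac1n\sum_{j=1}^n\cL_{P'_j}(f_j\circ h)+2\Rad_{n,m}+8q\sqrt{\frac{\log(4/\delta)}{nm}}.
\]
\end{theorem}

The proof (Appendix~\ref{app:playout}) tracks the optimal ERM value $V_j$ when $j$ slots hold real data. With the other slots fixed, ERM can overfit a real sample in slot $j$ by no more, on average, than it could fit the phantom that was there. Hence $V_j-V_{j-1}$ is at least $m$ times the \emph{true} risk of $\hat g_j$ in expectation. The value starts near $-2nm\Rad_{n,m}$ and ends below the loss of the comparator, so the risks telescope.

In Algorithm~\ref{alg:main}, a full buffer would consist of $n$ failures, each with risk well above its target. Theorem~\ref{thm:playout} rules this out. Which tasks fail depends on the phantoms, but there are at most $T^n$ possibilities, and a union bound over them costs only $\log T$ per slot. One draw of the phantoms therefore serves for the learner's whole life.

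\section{Theoretical guarantees}\label{sec:guarantees}

\subsection{Background: capacities}

We use the capacities of \citet{baxter2000}. Let $\cC(\cF,\gamma)$ be the supremum, over distributions on $\cZ\times\cY$, of the $\gamma$-covering number of $\cF$ under the pseudometric $\E|\ell(f(z),y)-\ell(f'(z),y)|$. Let $\cC(\cH,\gamma)$ be the supremum, over distributions on $\cX\times\cY$, of the $\gamma$-covering number of $\cH$ under $\E\sup_{f\in\cF}|\ell(f(h(x)),y)-\ell(f(h'(x)),y)|$. These are at most $|\cF|$ and $|\cH|$.

\subsection{Warm-up: three benchmarks}\label{sec:benchmarks}

Consider binary classification at constant confidence, with $\log|\cH|\le\CH$, $\log|\cF|\le\CF$ and $\CH\ge\CF\ge\log(2T)$.

\paragraph{Independent ERM.} Learning each task separately takes $O(T\CH/\epsilon^2)$ samples, or $O(T\CH/\epsilon)$ without noise.

\paragraph{Offline ERM.} Without noise, $O((\CH\log(2T)+T\CF)/\epsilon)$ samples solve every task, by the halving scheme of \citet{blum2017}. When $r$ tasks remain, run ERM on $O((\CH/r+\CF)/\epsilon)$ samples from each. By a union bound over the $e^{\CH+r\CF}$ solutions, the average error is at most $\epsilon/4$. At least half of the tasks thus have error at most $\epsilon/2$. A test with $O(\log(2T)/\epsilon)$ samples per task accepts these and rejects all errors above $\epsilon$. Repeat on the rejected tasks.

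\paragraph{The task-eluder bound.} The dimension $\Xi$ is the length of the longest task sequence in which, for each task, some representation fits all of its predecessors but fails on it. Let $g_1,\dots,g_N$ be distinct nonconstant parities under uniform inputs. Let $\cH$ consist of $h_s=(g_1,\dots,g_s,1,\dots,1)$ for $0\le s\le N$, and let $\cF$ consist of the coordinate maps. Then $h_{s-1}$ fits $g_1,\dots,g_{s-1}$ exactly and has error $1/2$ on $g_s$. So $\Xi\ge N$, while both log-capacities are $O(\log N)$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:targets} and~\ref{as:loss} hold. Let $n\le T$ and $m$ satisfy
\[
\Rad_{n,m}\le\frac\epsilon8\qquad\text{and}\qquad m\ge\frac{1024q^2}{\epsilon^2}\log\frac{8T}\delta.
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} does not abort and achieves~\eqref{eq:goal}. It always draws at most $5Tm$ samples, makes at most $T+n$ ERM calls, and keeps at most $nm$ inputs in its buffer.
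\end{theorem}

\begin{corollary}\label{cor:capacity}
Let $\CH=\log\cC(\cH,\frac{\epsilon}{32q})$ and $\CF=\log\cC(\cF,\frac{\epsilon}{32q})+\log\frac{8T}{\delta}$ be finite. The conditions of Theorem~\ref{thm:main} hold for
\[
n=\min\{T,\lfloor\CH/\CF\rfloor+1\},\qquad m=\lceil1024q^2(\CH/n+\CF)/\epsilon^2\rceil.
\]
The sample complexity is then $O(q^2(\CH+T\CF)/\epsilon^2)$, and the buffer holds $O(q^2(\CH+\CF)/\epsilon^2)$ inputs.
\end{corollary}

The proofs are in Appendix~\ref{app:upper}. For constant $q$, these are the sample and memory bounds of \citet{wang2025} with $\Xi$ replaced by $1$. If no targets $\kappa_t$ are available, Theorem~\ref{thm:playout} with $n=T$ still gives the offline \emph{average} guarantee for arbitrary label distributions, from $2Tm$ samples and one ERM call per task.

\subsection{Matching lower bounds}

\begin{definition}[ERM-based learner]
An ERM-based learner with budget $Q$ knows $\cF$, $P_X$ and all numerical parameters, but accesses $\cH$ only through the ERM oracle. It submits at most $Q$ data sets in total, of any size and with any real weights, and it receives complete descriptions of the minimizers. It must work under every tie-breaking rule. Its randomness, computation, memory and output predictors are otherwise unrestricted.
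\end{definition}

Consider well-specified binary classification instances with $\log|\cH|\le\CH$ and $\log|\cF|\le\CF$. Let $N_{\rm noisy}$ be the least $N$ such that some ERM-based learner with budget $Q$, on every such instance, has probability at least $2/3$ of achieving~\eqref{eq:goal} with at most $N$ samples. Define $N_{\rm noiseless}$ in the same way for the instances in which every $\kappa_t$ is zero.

\begin{theorem}\label{thm:minimax}
There is a universal constant $C_0$ with the following property. If $\epsilon\le1/64$, $Q\ge\max\{2T^2,\CH/\epsilon\}$ and $\CH\ge\CF\ge C_0\log^2Q$, then
\[
N_{\rm noisy}=\Theta\Big(\frac{\CH+T\CF}{\epsilon^2}\Big),\qquad
N_{\rm noiseless}=\Theta\Big(\min\Big\{\frac{T\CH}{\epsilon},\ \frac{\CH+T\CF}{\epsilon^2}\Big\}\Big).
\]
\end{theorem}

The budget may be as large as $\exp(\sqrt{\CF/C_0})$. The noiseless formula has two consequences. First, if $T\le1/\epsilon$, no ERM-based learner improves on independent ERM by more than a constant factor in the worst case. Second, if $\CH\ge\CF/\epsilon$ and $T\CF\ge\CH\log(2T)$, lifelong learning needs $\Omega(1/\epsilon)$ times as many samples as offline learning with the same oracle.

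The idea of the proof (Appendices~\ref{app:construction} and~\ref{app:minimax}) is as follows. On a domain of size $d$, we let the oracle reveal the current target everywhere except on a random set of about $\epsilon d$ points. Learning those labels takes $\Omega(d)$ samples. The representations that anticipate the next task would reveal them too, so we must keep the oracle from ever returning one. Such a representation has about $\epsilon d$ free labels with which to fit a query. Their locations are random, however, and we show that a decoy described by only about $\epsilon^2d$ bits fits the query at least as well. The decoys can be stored in either $\cH$ or $\cF$, which gives the two terms $\CH/\epsilon^2$ and $T\CF/\epsilon^2$.

Algorithm~\ref{alg:main} departs from that of \citet{wang2025} in three ways: it uses synthetic data, it uses signed weights for regression, and it calls ERM on every task. None of these can be removed in general.

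\begin{proposition}\label{prop:necessary}
Let $2\le T\le Q$ and $C_0\log Q\le d\le Q$. In each case below, for every ERM-based learner with budget $Q$ of the stated kind, there is a noiseless instance on which, with probability at least $4/5$, the learner either violates~\eqref{eq:goal} or pays the stated cost.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Each submitted data set consists of observed examples from one task, with nonnegative weights. The instance has the $0$-$1$ loss, $\epsilon=1/8$, $\log|\cH|\le d+\log T$ and $|\cF|=T$. The cost exceeds $Td/2$ samples.
\item All submitted weights are nonnegative. The instance has the loss $(u-y)^2/4$ on $[-1,1]^2$, $\epsilon=2^{-10}$, $\log|\cH|\le d+\log T$ and $\log|\cF|=O(\log^2Q)$. The cost exceeds $Td/2$ samples.
\item The learner is arbitrary. The instance has the $0$-$1$ loss, $\epsilon=1/8$, $|\cH|\le T$ and $\log|\cF|=O(\log^2Q)$. The cost exceeds $d/2$ samples on every task during which the oracle is not called.
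\end{enumerate}
\end{proposition}
For comparison, at constant confidence Algorithm~\ref{alg:main} uses $O(d+T\log^2Q)$ samples in (a) and (b), and $O(T\log^2Q)$ in (c).

\section{Examples}\label{sec:examples}

\paragraph{Linear and logistic regression.} For $k$-dimensional linear representations of the unit ball of $\R^d$ with bounded linear heads, \citet[Section 5]{wang2025} show that $\log\cC(\cH,\gamma)=O(dk\log\frac1\gamma)$ and $\log\cC(\cF,\gamma)=O(k\log\frac1\gamma)$. Corollary~\ref{cor:capacity} gives $\tilde O((dk+kT)/\epsilon^2)$ samples in place of their $\tilde O((dk^3+kT)/\epsilon^2)$. It needs no condition on the input covariance or on the form of the noise.

\paragraph{Classification with deep features.} Let $\cH$ consist of the ReLU networks of a fixed architecture with $W$ parameters, at most $W$ units, $L$ layers and $k$ outputs. Let $\cF$ be the halfspaces in $\R^k$, with the $0$-$1$ loss.

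\begin{proposition}\label{prop:relu}
For every $P_X$, we have $\Rad_{n,m}\lesssim\sqrt{(WL+nk)\log(2nmW)/(nm)}$. Under Assumption~\ref{as:targets}, Algorithm~\ref{alg:main} therefore achieves~\eqref{eq:goal} with $\tilde O((WL+kT)/\epsilon^2)$ samples.
\end{proposition}

The proof is in Appendix~\ref{app:examples}. The earlier guarantee for nonlinear features, due to \citet{cao2022}, assumes noiseless labels and an equivalence between angles and disagreement probabilities. \citet{wang2025} point out that this equivalence may fail for neural networks. Proposition~\ref{prop:relu} needs neither assumption, although it does need an ERM oracle.

\section{Related work}

Offline guarantees for shared representations were developed by \citet{baxter2000} and \citet{maurer2016benefit}. \citet{aliakbarpour2024} characterize distribution-free multi-task classification by a VC dimension, and \citet{tripuraneni2020} obtain transfer to a new task under a diversity condition. In the lifelong model, \citet{balcan2015} and \citet{cao2022} use the geometry of linear separators, so Theorem~\ref{thm:minimax} does not apply to their algorithms. \citet{duong2026} study lifelong linear bandits without task diversity. \citet{alquier2017} prove average regret bounds through exponential weights over representations. The closest work is \citet{wang2025}, from which we take the model and the goal of a reduction to multi-task ERM.

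Random playout goes back to \citet{kakade2005}, \citet{cesa2011} and \citet{rakhlin2012}, and our potential $V_j$ is a task-level version of the relaxations in the latter two papers. \citet{block2022} and \citet{haghtalab2022} use hallucinated examples against smoothed adversaries. \citet{wu2024}, \citet{okoroafor2026} and \citet{buzaglo2026} treat unknown i.i.d.\ inputs with adversarial labels, the last with near-optimal regret for classification. \citet{voitovych2026} handle smoothed adversaries with an unknown base measure. These results bound cumulative prediction loss. Our reduction turns playout into a proper predictor with a risk guarantee on every task, while counting the phantom inputs as samples and keeping the buffer small.

Oracle lower bounds in online learning appear in \citet{hazan2016}, \citet{block2022}, \citet{haghtalab2022} and \citet{attias2025}; see also \citet{wu2026} on the realizable transductive problem. A class that reveals its target one level at a time is a familiar device, going back to \citet{blum1994}. In our setting no input can be hidden, since the learner may put arbitrary weights on the entire domain. The decoy argument is what handles such queries and produces the tight dependence on $\epsilon$.

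\section{Discussion and future work}

For tasks with a common marginal, the offline Rademacher bound can be attained sequentially with an ERM oracle, and the offline fast rate in general cannot. Several questions remain. Our upper bounds assume exact ERM and a task sequence fixed in advance. It would be useful to know what survives under gradient-based training, or when tasks are chosen in response to earlier outputs. The common marginal enters only through Lemma~\ref{lem:step}, which suggests studying phantoms for drifting inputs. Finally, the hard classes in Theorem~\ref{thm:minimax} are artificial, and we do not know exactly which families of heads permit fast rates for every representation class.

\appendix

\section{Supplementary material for Section~\ref{sec:algorithm}}\label{app:playout}

\subsection{Replacing one phantom by a real sample}

\begin{lemma}\label{lem:step}
Let $A:\cH\to\R$ be bounded, let $P$ have marginal $P_X$, let $S\sim P^m$, and let $R$ be a phantom task. Under Assumption~\ref{as:loss},
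\[
\E\sup_{h,f}\{m\cL_P(f\circ h)-S(f\circ h)-A(h)\}\le-\E\inf_{h,f}\{R(f\circ h)+A(h)\}.
\]
\end{lemma}
\begin{proof}
Write $g$ for the pair $(h,f)$ and also for its predictor, and put $A(g)=A(h)$. Introduce an independent copy $(x'_s,y'_s)_s$ of $S=(x_s,y_s)_s$. By Jensen's inequality and symmetry, the left side is at most
\[
\E\sup_g\Big\{\sum_s\sigma_s\big(\ell(g(x'_s),y'_s)-\ell(g(x_s),y_s)\big)-A(g)\Big\}
\le\E\sup_g\Big\{2\sum_s\sigma_s\ell(g(x_s),y_s)-A(g)\Big\}.
\]
For the inequality, split the supremum in two and give $A/2$ to each part.

We next remove the labels by the two-point contraction argument, as in \citet{maurer2016vector}. Fix $(x,y)$, and let $\phi(g)=2\ell(g(x),y)$ and $\psi_a(g)=2\ell(g(x),y^a)$. Jensen's inequality gives $\E|\sum_a\sigma_az_a|\ge\max_a|z_a|$ for every $z\in\R^q$. Hence, for any bounded function $B$, Assumption~\ref{as:loss} yields
\begin{align*}
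\E\sup_g\{\sigma\phi(g)+B(g)\}
&=\tfrac12\sup_{g,g'}\{\phi(g)-\phi(g')+B(g)+B(g')\}\\
&\le\tfrac12\,\E\sup_{g,g'}\Big\{\Big|\sum_a\sigma_a(\psi_a(g)-\psi_a(g'))\Big|+B(g)+B(g')\Big\}\\
&=\E\sup_g\Big\{\sum_a\sigma_a\psi_a(g)+B(g)\Big\}.
\end{align*}
In the last line we dropped the absolute value by symmetry in $g,g'$ and then used the symmetry of the signs. Applying this to $s=1,\dots,m$ in turn gives the bound $\E\sup_g\{R(g)-A(g)\}$. Finally, $R$ and $-R$ have the same law.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:playout}}

For a data set $S$, write $S[h]=\inf_fS(f\circ h)$. For $j\in[n]$, define
\begin{align*}
A_j(h)&=\sum_{i<j}S_i[h]+\sum_{i>j}R_i[h],\\
G_j&=\sup_{h,f}\{m\cL_{P'_j}(f\circ h)-S_j(f\circ h)-A_j(h)\}.
\end{align*}
For $0\le j\le n$, let $V_j$ be the optimal value of $\ERM(S_1,\dots,S_j,R_{j+1},\dots,R_n)$. Then
\[
V_j=\inf_h\{A_j(h)+S_j[h]\},\qquad V_{j-1}=\inf_h\{A_j(h)+R_j[h]\}.
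\]
Any solution at step $j$ has $V_j=A_j(\hat h)+S_j(\hat g_j)$, so $m\cL_{P'_j}(\hat g_j)\le V_j+G_j$.

Let $\E_j$ integrate over $(S_j,R_j)$ only. Since $A_j$ involves neither, Lemma~\ref{lem:step} gives $\E_jG_j\le-\E_jV_{j-1}$. Therefore
\[
m\cL_{P'_j}(\hat g_j)\le V_j-V_{j-1}+(G_j-\E_jG_j)+(V_{j-1}-\E_jV_{j-1}).
\]
Sum over $j$ and bound $V_n$ by the loss of the fixed comparator:
\begin{equation}\label{eq:telescope}
m\sum_j\cL_{P'_j}(\hat g_j)\le\sum_jS_j(f_j\circ h)-V_0+\sum_j(G_j-\E_jG_j)+\sum_j(V_{j-1}-\E_jV_{j-1}).
\end{equation}
The right side does not depend on the choice of solutions.

We use McDiarmid's inequality in its exponential form. If $Z$ is a function of $r$ independent variables, each of which can change it by at most $c$, then $\E e^{\theta(Z-\E Z)}\le e^{\theta^2rc^2/8}$. Changing one real example changes $G_j$ by at most $1$. Changing one phantom input together with its $q$ signs changes any $V_j$ by at most $4q$. Put $\Delta=\sqrt{nm\log(4/\delta)/2}$. Each of the following bounds fails with probability at most $\delta/4$.
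\begin{enumerate}[leftmargin=*]
\item By Hoeffding's inequality, $\sum_jS_j(f_j\circ h)\le m\sum_j\cL_{P'_j}(f_j\circ h)+\Delta$.
\item Since $\E[-V_0]=2nm\Rad_{n,m}$, we have $-V_0\le2nm\Rad_{n,m}+4q\Delta$.
\item Condition on all phantoms and reveal $S_1,\dots,S_n$ in order. The variable $G_j$ depends only on $S_1,\dots,S_j$ and $R_{j+1},\dots,R_n$. So the terms $G_j-\E_jG_j$ are martingale differences with conditional moment generating function at most $e^{\theta^2m/8}$. Their sum is at most $\Delta$.
\item Condition on all real samples and reveal $R_n,R_{n-1},\dots,R_1$, in this reverse order. The variable $V_{j-1}$ depends only on $S_1,\dots,S_{j-1}$ and $R_j,\dots,R_n$. So the terms $V_{j-1}-\E_jV_{j-1}$ are martingale differences with conditional moment generating function at most $e^{\theta^2m(4q)^2/8}$. Their sum is at most $4q\Delta$.
\end{enumerate}
Insert these bounds into~\eqref{eq:telescope}, divide by $nm$, and use $(2+8q)/\sqrt2\le8q$.\qed

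\section{Supplementary material for Section~\ref{sec:guarantees}}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:capacity}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $T$ successful attempts and at most $n$ failed ones. Each uses one ERM call and $2m$ samples. The total number of samples is at most $nm+2m(T+n)\le5Tm$.

\emph{Clean event.} Each validation sample is fresh. By Hoeffding's inequality, all validation estimates are accurate to within $\epsilon/4$, except with probability $4Te^{-m\epsilon^2/8}\le\delta/2$.

Task $t$ is attempted in slot $j$ at most once. We may therefore draw independent samples $S_{t,j}\sim P_t^m$ for all $(t,j)$ in advance, and give $S_{t,j}$ to the algorithm when it makes that attempt. For each fixed $(t_1,\dots,t_n)\in[T]^n$, apply Theorem~\ref{thm:playout} to $S_{t_1,1},\dots,S_{t_n,n}$ and the algorithm's phantoms. Use the comparator $h^*,f^*_{t_1},\dots,f^*_{t_n}$ and the confidence parameter $\delta/(2T^n)$. With probability at least $1-\delta/2$, all of these sequences satisfy
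\begin{equation}\label{eq:allseq}
\frac1n\sum_{j=1}^n\big(\cL_{P_{t_j}}(\hat g_j)-\kappa_{t_j}\big)\le2\Rad_{n,m}+8q\sqrt{\frac{\log(8T^n/\delta)}{nm}}\le\frac\epsilon4+8q\sqrt{\frac{\log(8T/\delta)}m}\le\frac\epsilon2,
\end{equation}
where $\hat g_j$ denotes the predictor for slot $j$ along that sequence.

\emph{Correctness.} Suppose both events hold. An accepted predictor has risk at most $\kappa_t+\epsilon$, and a rejected one has risk above $\kappa_t+\epsilon/2$. Suppose the algorithm aborts, and let $t_j$ be the task of its $j$th failure. The predictor rejected at that failure came from
\[
\ERM(S_{t_1,1},\dots,S_{t_j,j},R_{j+1},\dots,R_n).
\]
Every summand on the left of~\eqref{eq:allseq} then exceeds $\epsilon/2$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
Let $\gamma=\epsilon/(32q)$ and fix the inputs $x_{js}$. Take a $\gamma$-cover of $\cH$ for the uniform distribution on the $nmq$ pairs $(x_{js},y^a)$. For each $h'$ in this cover and each $j$, take a $\gamma$-cover of $\cF$ for the uniform distribution on the $mq$ pairs $(h'(x_{js}),y^a)$. This gives at most $e^{\CH+n\CF}$ loss vectors in $[0,1]^{nmq}$. The loss vector of any $(h,f_1,\dots,f_n)$ is within $2\gamma nmq$ of one of them in $\ell_1$ norm. Massart's finite class lemma gives
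\[
\Rad_{n,m}\le2q\gamma+\sqrt{\frac{2q(\CH+n\CF)}{nm}}\le\frac\epsilon{16}+\frac\epsilon{16}.
\]
The lower bound on $m$ holds because $\CF\ge\log(8T/\delta)$. The sample and memory bounds follow from $\CH/n\le\max\{\CH/T,\CF\}$ and $n\CF\le\CH+\CF$.
\end{proof}

\subsection{The hard instances}\label{app:construction}

Throughout this subsection, let
\[
\Lambda=\big\lceil\sqrt{8\log(30Q^2)}\,\big\rceil,\qquad D=64\Lambda^2,\qquad D\le d\le Q,\qquad T\le Q.
\]
The input is uniform on $\cX=[d]$, and we identify predictors with vectors. Fix $p\in[0,1]$. Independently for each $t$, draw $g_t$ uniformly from $\{\pm1\}^d$, and draw $J_t\subseteq[d]$ by including each point independently with probability $p$. Task $t$ has labels $y=g_t(x)$. Define the subcube
\[
\cG_t=\{c\in\{\pm1\}^d:c=g_t\text{ outside }J_t\}.
\]
Note that $\cG_t$ carries no information about the values of $g_t$ on $J_t$.

\paragraph{The classes.} Fix nonrandom sets $U_\cH,U_\cF\subseteq\{\pm1\}^d$ that contain $\one$. A representation has $T$ \emph{target columns} $c_s$ and $T$ \emph{decoy columns} $u_s$:
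\[
h(x)=(x,c_1(x),\dots,c_T(x),u_1(x),\dots,u_T(x)).
\]
The level $\cH_t$ consists of the representations that satisfy
\[
\begin{array}{c|ccc}
&s<t&s=t&s>t\\\hline
c_s&g_s&\text{any element of }\cG_t&\one\\
u_s&\one&\one&\text{any element of }U_\cH.
\end{array}
\]
Put $\cH_{\le t}=\bigcup_{s\le t}\cH_s$ and $\cH=\cH_{\le T}$.

The class $\cF$ has two kinds of heads. The $s$th \emph{target head} outputs $c_s(x)$. A \emph{patched head} is specified by a set $B$ of $D$ points, a pattern in $\{\pm1\}^B$, and a base, which is either one of the $T$ decoy columns or a fixed vector in $U_\cF$. It follows the pattern on $B$ and the base elsewhere. Thus $\cF$ is nonrandom, and
\begin{equation}\label{eq:sizes}
\log|\cH|\le\log T+\max_t|J_t|+T\log|U_\cH|,\qquad |\cF|\le T+(T+|U_\cF|)(2d)^D.
\end{equation}
In particular, $\log|\cF|\le\log|U_\cF|+O(\log^2Q)$.

\paragraph{The real and truncated games.} Order the solutions by the first level that contains their representation, and then lexicographically. The real oracle returns the first optimal solution. In the \emph{truncated game}, a call made during task $t$ instead returns the first solution that is optimal within $\cH_{\le t}$. The two answers agree whenever some globally optimal solution has its representation in $\cH_{\le t}$. We run both games with the same inputs and the same learner coins.

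\begin{lemma}[The truncated game is hard]\label{lem:truncated}
Suppose $pd\ge32\log(20T)$. With probability at least $19/20$ in the truncated game, on every task where the learner draws at most $d/2$ examples, its output has the wrong sign on more than $pd/8$ points. For any $p$, the same statement holds with $d/8$ in place of $pd/8$ for the tasks during which the learner also makes no oracle call.
\end{lemma}
\begin{proof}
Draw the inputs of each task in advance, and let $O_t$ be the set of the first $\lfloor d/2\rfloor$ inputs of task $t$. Let $\tilde g_t$ be the sign of the learner's output if it finishes task $t$ within that many draws, and let $\tilde g_t=\one$ otherwise. Up to the end of task $t$, the truncated oracle depends on $g_t$ only through $\cG_t$. So, given $J_t$, $O_t$ and $\tilde g_t$, the values of $g_t$ on $J_t\setminus O_t$ are independent uniform signs.

Given $O_t$, the number of errors of $\tilde g_t$ on $J_t\setminus O_t$ is therefore binomial with parameters $d-|O_t|$ and $p/2$. Its mean is at least $pd/4$. By Chernoff's bound, it is at most $pd/8$ with probability at most $e^{-pd/32}\le1/(20T)$. A union bound proves the first claim.

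For the second claim, also set $\tilde g_t=\one$ if the learner calls the oracle during task $t$. The argument then applies with $[d]$ in place of $J_t$, and $d\ge D\ge32\log(20T)$.
\end{proof}

It remains to choose the decoys so that the two games coincide. We first construct them.

\begin{lemma}[Decoys]\label{lem:decoys}
For each integer $K\ge1$, there is a set $U_K\subseteq\{\pm1\}^d$ containing $\one$, with $\log|U_K|\le3K+2\log(d+1)$, such that the following hold for all $v\in\R^d$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\frac12\max_{u\in U_D}\ip vu\ge\Lambda\|v\|_2-\frac D4\|v\|_\infty$.
\item If $p\le1/8$ and $K=\lfloor32p^2d\rfloor+1$, then $\frac12\max_{u\in U_K}\ip vu\ge p\|v\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We find $U_K$ such that, for every $v$ and every partition of $[d]$ into possibly empty parts $E_1,\dots,E_K$,
\begin{equation}\label{eq:net}
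\max_{u\in U_K}\ip vu\ge\frac12\sum_{k=1}^K\big\|v|_{E_k}\big\|_2.
\end{equation}
The partition device is from \citet{montgomery1990}. A Rademacher sum $Y$ has $\E Y^4\le3(\E Y^2)^2$. The Paley--Zygmund inequality and symmetry then give $\Pr(Y\ge\frac12\sqrt{\E Y^2})\ge3/32>1/11$. By independence across parts, the halfspace $\{u:\ip vu\ge\frac12\sum_k\|v|_{E_k}\|_2\}$ contains at least an $11^{-K}$ fraction of the cube. A collection of $(d+1)^211^K$ uniform points misses it with probability at most $e^{-(d+1)^2}$. By Sauer's lemma, halfspaces cut out at most $2^{(d+1)^2}$ subsets of the cube. Hence some collection meets all the halfspaces in question. Adding $\one$ to it gives $U_K$.

For (i), the left side is nonnegative by~\eqref{eq:net}. If $\|v\|_2^2\le2D\|v\|_\infty^2$, the right side is nonpositive, because $\Lambda\sqrt{2D}\le16\Lambda^2=D/4$. Otherwise, build $D-1$ parts greedily, closing each as soon as its squared norm reaches $\|v\|_2^2/(2D)$. Each has squared norm at most $\|v\|_2^2/D$, so the remaining part has squared norm at least $\|v\|_2^2/D$. Now~\eqref{eq:net} gives $\max_u\ip vu\ge\sqrt{D/8}\,\|v\|_2\ge2\Lambda\|v\|_2$.

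For (ii), the case $p=0$ is immediate. Otherwise, use parts of size at most $\lceil d/K\rceil\le1/(32p^2)+1\le1/(16p^2)$. By Cauchy--Schwarz, each part has $\|v|_{E_k}\|_2\ge4p\|v|_{E_k}\|_1$.
\end{proof}

The next lemma limits how well a future target column can fit a query. The oracle decides which data sets use that column, and its choice may depend on $J_t$. We therefore need a bound that holds for all subsets of the data sets at once, without a union bound over the subsets.

\begin{lemma}[A random subcube fits poorly]\label{lem:subcube}
Let $p\le1/8$. Fix at most $Q$ triples $(B_i,\xi_i,v_i)$, where $B_i\subseteq[d]$ has size $D$, $\xi_i\in\{\pm1\}^{B_i}$ and $v_i\in\R^d$. Write $v_I=\sum_{i\in I}v_i$. With probability at least $1-1/(10Q)$ over $(g_t,J_t)$, every $c\in\cG_t$ satisfies:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item for each $i$, $c$ disagrees with $\xi_i$ on at least $D/8$ points of $B_i$;
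\item for each set $I$ of indices, $\ip{v_I}{c}\le p\|v_I\|_1+\Lambda\sum_{i\in I}\|v_i\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the subscript $t$. Each $x\in B_i$ independently satisfies $x\notin J$ and $g(x)\ne\xi_i(x)$ with probability $(1-p)/2\ge7/16$. By Hoeffding's inequality, (i) fails with probability at most $Qe^{-D/8}\le Qe^{-\Lambda^2/8}$.

For (ii), discard the zero vectors. If none remain, there is nothing to prove. For all $c\in\cG$ and all $I$,
\begin{equation}\label{eq:split}
\ip{v_I}c\le\sum_{x\in J}|v_I(x)|+\sum_{i\in I}\sum_{x\notin J}g(x)v_i(x).
\end{equation}
By Hoeffding's inequality, $\sum_{x\notin J}g(x)v_i(x)\le\frac\Lambda2\|v_i\|_2$ for all $i$, except with probability $Qe^{-\Lambda^2/8}$.

Let $W$ be the convex hull of the unit vectors $v_i/\|v_i\|_2$. Let $\zeta_x=1-p$ for $x\in J$ and $\zeta_x=-p$ otherwise, and put
\[
Z=\sup_{v\in W}\sum_x\zeta_x|v(x)|.
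\]
Given $J$, draw independent signs with means $\zeta_x$. Unconditionally, these are independent uniform signs $\sigma_x$. For $\theta>0$,
\[
\E e^{\theta Z}\le\E\exp\Big(\theta\sup_{v\in W}\sum_x\sigma_x|v(x)|\Big)\le\E\exp\Big(\theta\sup_{v\in W}\sum_x\sigma_xv(x)\Big)\le Qe^{\theta^2/2}.
\]
The first step is Jensen's inequality. The second is the contraction principle \citep[Eq.~(4.20)]{ledoux1991}: for convex increasing $\Phi$, applying a $1$-Lipschitz map that fixes $0$ to each coordinate does not increase $\E\Phi(\sup_{v\in W}\ip\sigma v)$. The third holds because the supremum is attained at one of at most $Q$ unit vectors.

Taking $\theta=\Lambda/2$ gives $\Pr(Z>\Lambda/2)\le Qe^{-\Lambda^2/8}$. For nonempty $I$, we have $v_I/\sum_{i\in I}\|v_i\|_2\in W$. So when $Z\le\Lambda/2$, the first term of~\eqref{eq:split} is at most $p\|v_I\|_1+\frac\Lambda2\sum_{i\in I}\|v_i\|_2$. The total failure probability is at most $3Qe^{-\Lambda^2/8}\le1/(10Q)$.
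\end{proof}

\begin{lemma}[The oracle never looks ahead]\label{lem:coincide}
Let $p\le1/8$ and $K=\lfloor32p^2d\rfloor+1$. Suppose $U_D\subseteq U_\cF$, and suppose $U_K$ is contained in $U_\cH$ or in $U_\cF$. For every learner with budget $Q$, the real and truncated games coincide with probability at least $9/10$.
\end{lemma}
\begin{proof}
Under the $0$-$1$ loss, the $i$th submitted data set has total loss equal to a constant minus $\frac12\ip{w_i}g$, for some $w_i\in\R^d$. So ERM maximizes the sum of the \emph{scores} $\ip{w_i}{f_i\circ h}$. Let $B_i$ index the $D$ largest entries of $|w_i|$. Let $\xi_i$ be the signs of $w_i$ on $B_i$, let $b_i=\sum_{x\in B_i}|w_i(x)|$, and let $v_i$ be $w_i$ with its entries on $B_i$ set to zero.

In the truncated game, the data sets submitted before task $s$ are independent of $(g_s,J_s)$. Apply Lemma~\ref{lem:subcube} to them and take a union bound over $s\le T\le Q$. With probability at least $9/10$, its conclusions hold for every $s$. We work on this event.

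Consider a call made during task $t$ of the truncated game. Let $s$ be the lowest level that contains a globally optimal solution, and suppose $s>t$. Let $I$ index the data sets that use the $s$th target head in that solution. Each disagreement between $c_s$ and $\xi_i$ lowers the score on $B_i$ by at least $2\|v_i\|_\infty$. By Lemma~\ref{lem:subcube} and then Lemma~\ref{lem:decoys},
\begin{align}
\sum_{i\in I}\ip{w_i}{c_s}
&\le\sum_{i\in I}b_i+p\|v_I\|_1+\sum_{i\in I}\Big(\Lambda\|v_i\|_2-\frac D4\|v_i\|_\infty\Big)\notag\\
&\le\sum_{i\in I}b_i+\frac12\max_{u\in U_K}\ip{v_I}u+\frac12\sum_{i\in I}\max_{u\in U_D}\ip{v_i}u.\label{eq:average}
\end{align}

Now replace $c_s$ by $\one$. Since $c_{s-1}=g_{s-1}\in\cG_{s-1}$, the new representation lies in $\cH_{s-1}$, where the decoy column $u_s$ may be any element of $U_\cH$. Any head whose base was $u_s=\one$ can switch to the base $\one\in U_\cF$ without changing its predictions. We may therefore alter $u_s$ without affecting any data set outside $I$.

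Give each $i\in I$ a patched head with pattern $\xi_i$ on $B_i$. With base $u$, its score is $b_i+\ip{v_i}u$. There are two ways to choose the bases.
\begin{itemize}[leftmargin=*]
\item All $i\in I$ share the $u\in U_K$ that maximizes $\ip{v_I}u$. This vector is available either as the column $u_s$ or as an element of $U_\cF$.
\item Each $i\in I$ uses the $u\in U_D\subseteq U_\cF$ that maximizes $\ip{v_i}u$.
\end{itemize}
The right side of~\eqref{eq:average} is the average of the total scores of these two choices. One of them thus gives a globally optimal solution in $\cH_{s-1}$, contradicting the choice of $s$. So $s\le t$ for every call. By induction over the calls, the two games coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\paragraph{Upper bounds.} Apply Corollary~\ref{cor:capacity} with $q=1$ and $\delta=1/3$, noting that $\log(24T)=O(\CF)$. Algorithm~\ref{alg:main} uses $O((\CH+T\CF)/\epsilon^2)$ samples and submits at most $(T+n)n\le2T^2\le Q$ data sets. Without noise, independent ERM uses $O(T\CH/\epsilon)$ samples and submits $T$ data sets.

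\paragraph{Noiseless lower bound.} Let $c_0=2^{-15}$ and set
\[
p=8\epsilon,\qquad M=\max\{\CH/T,\CF\},\qquad d=\big\lfloor c_0\min\{\CH/\epsilon,\ M/\epsilon^2\}\big\rfloor.
\]
Then $p\le1/8$ and $\lfloor c_0\CF/\epsilon\rfloor\le d\le Q$. For $C_0$ large enough, $pd\ge4c_0\CF\ge D\ge32\log(20T)$, so the conditions of Appendix~\ref{app:construction} hold. Moreover, $K=\lfloor32p^2d\rfloor+1\le M/16+1$. Hence
\[
\log|U_K|\le3M/16+3+2\log(Q+1)\le M/2,\qquad \log|U_D|=O(\log Q).
\]
If $M=\CH/T$, take $U_\cH=U_K$ and $U_\cF=U_D$. Otherwise, take $U_\cH=\{\one\}$ and $U_\cF=U_D\cup U_K$.

By Chernoff's bound, $\max_t|J_t|\le2pd\le16c_0\CH$, except with probability $Te^{-pd/3}\le1/20$. When this holds, \eqref{eq:sizes} gives, in both cases and for $C_0$ large enough,
\[
\log|\cH|\le\log T+16c_0\CH+\CH/2\le\CH,\qquad\log|\cF|\le\CF/2+O(\log^2Q)\le\CF.
\]
Combine this with Lemmas~\ref{lem:truncated} and~\ref{lem:coincide}. With probability at least $4/5$, the instance meets the size bounds, and in the real game every task with at most $d/2$ samples has error above $p/8=\epsilon$. By averaging, there is a fixed admissible instance on which, with probability at least $4/5$, the learner violates~\eqref{eq:goal} or draws more than $Td/2$ samples. Finally,
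\[
Td=\Omega\big(\min\{T\CH/\epsilon,\ (\CH+T\CF)/\epsilon^2\}\big).
\]

\paragraph{Noisy lower bound.} This part is a standard Assouad argument, and it applies to all learners, including offline ones. Let $x$ be uniform on $[d]$, let $g$ be uniform on $\{\pm1\}^d$, and let $y=g(x)$ with probability $1/2+8\epsilon$. A predictor has excess risk at most $\epsilon$ exactly when it disagrees with $g$ on at most $d/16$ points.

Flipping one coordinate of $g$ changes the law of $r$ samples by $O(r\epsilon^2/d)$ in Kullback--Leibler divergence. By Pinsker's inequality, there is a constant $c_1>0$ such that, for $r\le c_1d/\epsilon^2$, each coordinate is predicted wrongly with probability at least $0.49$. By Markov's inequality, the task is then solved with probability at most $0.51\cdot16/15<0.55$.

First take $d=\lfloor\CH\rfloor$, let $\cH=\{\pm1\}^d$, let $\cF$ contain only the identity, and make all tasks equal. This gives $N_{\rm noisy}\ge c_1\lfloor\CH\rfloor/\epsilon^2$.

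Next take $d=\lfloor\CF\rfloor$, let $\cH$ contain only the identity, let $\cF=\{\pm1\}^d$, and draw the $T$ targets independently. A successful run with at most $N$ samples uses at most $10N/T$ of them on each of at least $9T/10$ tasks. So some fixed task is solved from at most $10N/T$ of its own samples with probability at least $0.6$. The other tasks are independent of it and can be simulated. Hence $N_{\rm noisy}\ge c_1T\lfloor\CF\rfloor/(10\epsilon^2)$. The two bounds together prove the claim.\qed

\subsection{Proof of Proposition~\ref{prop:necessary}}

We use the construction of Appendix~\ref{app:construction} with $U_\cH=\{\one\}$. For $C_0$ large enough, $d\ge D\ge256\log(20T)$. Lemma~\ref{lem:truncated} does not depend on the heads or on the loss. In each case, it therefore suffices to show that the real and truncated games coincide with probability at least $9/10$, and then to fix an instance by averaging.

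\paragraph{(a)} Take $p=1$ and keep only the target heads. During task $t$, the representation in $\cH_t$ with $c_t=g_t$ attains zero loss on every permitted query. So the games always coincide. By Lemma~\ref{lem:truncated}, a task with at most $d/2$ samples has error above $1/8$.

\paragraph{(b)} Take $p=1/8$ and labels $y=g_t(x)/2$. The heads are the maps that output $c_s(x)/2$, together with all functions $[d]\to\{0,\pm\frac12\}$ that have at most $D$ nonzero values. So $|\cF|\le T+(2d+1)^D$.

Up to an additive constant, a data set with nonnegative weights has total loss
\[
\frac14\sum_x\mu(x)\big(g(x)^2-2\bar y(x)g(x)\big),\qquad\text{where }\mu\ge0\text{ and }|\bar y|\le1.
\]
Let $B$ index the $D$ largest entries of $\mu$, and let $\xi$ be the signs of $\bar y$ on $B$. Let $\nu$ be $\mu$ with its entries on $B$ set to zero, and put $v(x)=\nu(x)\bar y(x)$. As in Lemma~\ref{lem:coincide}, with probability at least $9/10$, the conclusions of Lemma~\ref{lem:subcube} hold for these triples and every later subcube $\cG_s$. For $c\in\cG_s$, we then have
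\[
\ip vc\le\tfrac18\|\nu\|_1+\Lambda\sqrt{\|\nu\|_1\|\nu\|_\infty}\le\tfrac14\|\nu\|_1+2\Lambda^2\|\nu\|_\infty.
\]
Compare $c/2$ with the sparse head that equals $c/2$ on $B'=\{x\in B:c(x)=\xi(x)\}$ and vanishes elsewhere. Four times the difference of their losses is
\[
\sum_{x\notin B'}\mu(x)\big(\tfrac14-\bar y(x)c(x)\big)\ge\tfrac D{32}\|\nu\|_\infty+\tfrac14\|\nu\|_1-\ip vc\ge0.
\]
So every data set that uses a future target column can switch to a sparse head at no cost. That column can then be reset to $\one$, which lowers the level. Hence the games coincide. By Lemma~\ref{lem:truncated}, a task with at most $d/2$ samples has the wrong sign on more than $d/64$ points. Each such point has loss at least $1/16$, so the risk exceeds $2^{-10}$.

\paragraph{(c)} Take $p=0$ and $U_\cF=U_D\cup U_1$. Each level has one element, so $|\cH|\le T$. Apply Lemma~\ref{lem:coincide} and the second statement of Lemma~\ref{lem:truncated}.\qed

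\section{Supplementary material for Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
We count labelings layer by layer, following \citet{bartlett1998}. By Warren's bound \citep[see][]{goldberg1995}, $N$ polynomials of degree at most $\Delta\ge1$ in $r$ variables realize at most $(8eN\Delta)^r$ sign vectors.

Fix the $nm$ inputs. Once the activation patterns of the first $l-1$ layers are fixed, the at most $nmW$ preactivations of layer $l$ are polynomials of degree at most $l$ in the $W$ network parameters. So there are at most $(8enmWL)^{WL}$ activation patterns. For each pattern, the $nm$ predictions are signs of polynomials of degree at most $L+1$ in $W+n(k+1)$ variables. Since $L\le W$, the logarithm of the number of labelings is $O((WL+nk)\log(2nmW))$. Massart's lemma gives the bound on $\Rad_{n,m}$. Theorem~\ref{thm:main} then applies with $n=T$ and $m=\tilde O((WL/T+k)/\epsilon^2)$.
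\end{proof}

\end{document}
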